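# A Short Convergence Proof for Stochastic Reweighted Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic reweighted gradient (SRG) minimizes a finite sum by sampling its terms with probabilities that are optimized for a table of past gradients. El Hanchi proved that a Lyapunov function contracts along its iterates, up to a noise term governed by the best sampling distribution at the minimizer. That proof uses a separate bound for the restricted simplex, nested Young inequalities, and a numerical search over five parameters. We replace all three by one inequality, obtained by completing a square. The rest is the textbook analysis of stochastic gradient descent. The proof is self-contained, gives the theorem with the same Lyapunov function and constants, and allows step sizes $20/7$ times as large.

## 1 Introduction

Let $F:\mathbb{R}^d\to\mathbb{R}$ be an objective with a finite-sum structure:

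$$F(x) := \sum_{i=1}^n f_i(x) \tag{1}$$

If an index $i$ is drawn from a positive distribution $p$, then $\nabla f_i(x)/p^i$ is an unbiased estimate of $\nabla F(x)$. The usual analysis of stochastic gradient descent (SGD) reduces the second moment of this estimate to its value at the minimizer $x^*$ [5, 6]. The infimum of that value over $p$ is:

$$\sigma_*^2 := \Big(\sum_{i=1}^n \|\nabla f_i(x^*)\|\Big)^2$$

The gradients at $x^*$ are unknown, so SRG optimizes $p$ for stored gradients instead, subject to a lower bound on each probability. El Hanchi [1, Theorem 1] showed that this is enough to obtain a noise term proportional to $\sigma_*^2$. The theorem also appears, in a different normalization, in El Hanchi and Stephens [2]. A later version with Maddison [3] analyzes a different sampling rule, based on mixing with the uniform distribution.

The argument of [1, 2] is the only earlier proof of this theorem that we know. It splits each gradient into three parts, one of which is the stored gradient. The cost of that part is bounded by comparing the restricted simplex with the full one. This comparison refines a lemma of Borsos, Krause and Levy [7], and is proved in [2] from a sorting-based formula for the optimal probabilities [4]. A second splitting then leads back from the stored gradients to those at $x^*$. The error in the table is therefore paid for twice, and the constants are found by numerical optimization.

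In this paper, we pay for that error once, with coefficient one. Lemma 2 below bounds the second moment at $x^*$ directly, by expanding a square and keeping its negative term. The standard two-term splitting for SGD then suffices. The proof needs no formula for the probabilities, no comparison distribution and no parameters to tune.

The other ingredients are known, and we include their short proofs. Lemma 1 is a standard smoothness bound, proved as in Johnson and Zhang [8]. The table recursion and the Lyapunov function come from [1], and follow the analysis of SAGA by Hofmann et al. [9].

## 2 Algorithm

All norms are Euclidean. The restricted simplex is $\Delta(\varepsilon) := \{p\in\mathbb{R}^n : \sum_i p^i = 1,\ p^i\ge\varepsilon \text{ for all } i\}$.

**Algorithm 1:** SRG [1]

**Input:** step sizes $\alpha_k>0$, lower bounds $\varepsilon_k\in(0,\frac1n]$, and vectors $x_0, g_0^1,\dots,g_0^n\in\mathbb{R}^d$.

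**For** $k=0,1,2,\dots$:

1. Let $p_k$ be any minimizer of $\sum_i \|g_k^i\|^2/p^i$ over $p\in\Delta(\varepsilon_k)$.
2. Draw $i_k\sim p_k$ and set $x_{k+1} = x_k-\alpha_k G_k$, where $G_k := \nabla f_{i_k}(x_k)/p_k^{i_k}$.
3. Draw $b_k\sim\text{Bernoulli}(\varepsilon_k/p_k^{i_k})$. If $b_k=1$, set $g_{k+1}^{i_k}=\nabla f_{i_k}(x_k)$. Every entry not overwritten keeps its value.

We write $\mathbb{E}_k$ for expectation over $(i_k,b_k)$ given the past. In particular, $\mathbb{E}_k[G_k]=\nabla F(x_k)$.

## 3 Convergence Analysis

### 3.1 Assumptions

The hypotheses are those of [1]. Each $f_i$ is differentiable, $\mu$ and $L$ are positive, and the following hold for all $x,y\in\mathbb{R}^d$ and $i\in[n]$.

**Assumption 1** (strong convexity). $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac{\mu}{2}\|y-x\|^2$.

**Assumption 2** (convexity). $f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle$.

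**Assumption 3** (smoothness). $f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac{L}{2}\|y-x\|^2$.

Let $x^*$ be the unique minimizer of $F$. The errors of the current and stored gradients are:

$$D_k := \sum_{i=1}^n\|\nabla f_i(x_k)-\nabla f_i(x^*)\|^2, \qquad H_k := \sum_{i=1}^n\|g_k^i-\nabla f_i(x^*)\|^2$$

**Lemma 1.** $D_k\le 2L\,[F(x_k)-F(x^*)]$.

*Proof.* The function $h_i(x) := f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$ is non-negative by Assumption 2, and it inherits Assumption 3 from $f_i$. Hence:

$$0\le h_i\Big(x_k-\frac1L\nabla h_i(x_k)\Big)\le h_i(x_k)-\frac{1}{2L}\|\nabla h_i(x_k)\|^2$$

Sum over $i$ and use $\nabla F(x^*)=0$. □

### 3.2 Bounding the cost of stale probabilities

The next lemma measures how probabilities optimized for one family of vectors perform on another.

**Lemma 2.** *Let $0<\varepsilon<\frac1n$ and $g^1,\dots,g^n\in\mathbb{R}^d$, and let $p$ minimize $\sum_i\|g^i\|^2/p^i$ over $\Delta(\varepsilon)$. For any $u^1,\dots,u^n\in\mathbb{R}^d$, with $s:=\sum_i\|u^i\|$:*

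$$\sum_{i=1}^n\frac{\|u^i\|^2}{p^i}\le\sum_{i=1}^n\frac{\|u^i-g^i\|^2}{p^i}+\frac{s^2}{1-n\varepsilon}$$

*Proof.* Let $\lambda:=\max_i\|g^i\|/p^i$. Every index $i$ with $p^i>\varepsilon$ attains this maximum. Otherwise, moving a little mass from $i$ to a maximizing index would be feasible and would lower the objective, whose derivative in that direction is $(\|g^i\|/p^i)^2-\lambda^2<0$.

The indices with $p^i>\varepsilon$ carry mass at least $1-n\varepsilon$, so $\sum_i\|g^i\|^2/p^i\ge(1-n\varepsilon)\lambda^2$. Therefore:

$$\sum_{i=1}^n\frac{\|u^i\|^2-\|u^i-g^i\|^2}{p^i}
=\sum_{i=1}^n\frac{2\langle u^i,g^i\rangle-\|g^i\|^2}{p^i}
\le 2\lambda s-(1-n\varepsilon)\lambda^2
\le\frac{s^2}{1-n\varepsilon}$$

where the last step completes the square in $\lambda$. □

*Remark.* The special case $u=g$ gives the restricted-simplex bound of [1, Lemma 2] and [2, Proposition 2]. The minimum defining $p$ is a convex function of $g$, namely a squared box-norm of $(\|g^i\|)_i$ in the sense of McDonald, Pontil and Stamos [10]. Lemma 2 can be viewed as the tangent inequality for that function combined with the restricted-simplex bound. The proof above uses neither fact.

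### 3.3 A useful lemma

**Lemma 3.** *If $\varepsilon_k\le\frac{1}{2n}$, then:*

$$\mathbb{E}_k[H_{k+1}]=H_k+\varepsilon_k(D_k-H_k) \tag{2}$$

$$\mathbb{E}_k\big[\|G_k\|^2\big]\le\frac{2}{\varepsilon_k}(D_k+H_k)+2(1+2n\varepsilon_k)\sigma_*^2 \tag{3}$$

*Proof.* Entry $i$ of the table is overwritten by $\nabla f_i(x_k)$ with probability $p_k^i\cdot\varepsilon_k/p_k^i=\varepsilon_k$, which gives (2). For (3), the inequality $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$ gives:

$$\mathbb{E}_k\big[\|G_k\|^2\big]=\sum_{i=1}^n\frac{\|\nabla f_i(x_k)\|^2}{p_k^i}
\le2\sum_{i=1}^n\frac{\|\nabla f_i(x_k)-\nabla f_i(x^*)\|^2}{p_k^i}+2\sum_{i=1}^n\frac{\|\nabla f_i(x^*)\|^2}{p_k^i}$$

Apply Lemma 2 to the last sum with $u^i=\nabla f_i(x^*)$, so that $s^2=\sigma_*^2$. Then use $p_k^i\ge\varepsilon_k$, and $\frac{1}{1-t}\le1+2t$ for $t=n\varepsilon_k\in[0,\frac12]$. □

### 3.4 Main Theorem

The following is Theorem 1 of [1], with its condition $\alpha_k\le\frac{\varepsilon_k}{20L}$ relaxed to $\alpha_k\le\frac{\varepsilon_k}{7L}$.

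**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 with $\alpha_k/\varepsilon_k$ independent of $k$, $\varepsilon_k\le\frac{1}{2n}$ and $\alpha_k\le\frac{\varepsilon_k}{7L}$. Let $a=0.673$, or any other number in $[\frac47,\frac57]$, and set:*

$$T^k:=\frac{\alpha_k}{\varepsilon_k}\frac{a}{L}\sum_{i=1}^n\|g_k^i-\nabla f_i(x^*)\|^2+\|x_k-x^*\|^2,\qquad\rho:=\min\{L,\mu\}$$

*Then at every step $k\ge0$:*

$$\mathbb{E}_k\big[T^{k+1}\big]\le(1-\alpha_k\rho)\,T^k+2(1+2n\varepsilon_k)\alpha_k^2\sigma_*^2$$

*Proof.* Write $T^k=cH_k+r_k$, where $r_k:=\|x_k-x^*\|^2$ and $c:=\frac{a\alpha_k}{\varepsilon_kL}$ does not depend on $k$. Let $N_k:=2(1+2n\varepsilon_k)\alpha_k^2\sigma_*^2$ be the noise term. By Assumption 1 and Lemma 1:

$$2\langle\nabla F(x_k),x_k-x^*\rangle\ge\mu r_k+2[F(x_k)-F(x^*)]\ge\mu r_k+\frac{D_k}{L}$$

Together with (3) and $\frac{\alpha_k}{\varepsilon_k}\le\frac{1}{7L}$, this yields:

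$$\begin{aligned}
\mathbb{E}_k[r_{k+1}]&=r_k-2\alpha_k\langle\nabla F(x_k),x_k-x^*\rangle+\alpha_k^2\,\mathbb{E}_k\big[\|G_k\|^2\big]\\
&\le(1-\alpha_k\mu)r_k+\frac{\alpha_k}{L}\Big(\frac27H_k-\frac57D_k\Big)+N_k\\
&\le(1-\alpha_k\mu)r_k+c\,\varepsilon_k\Big(\frac12H_k-D_k\Big)+N_k
\end{aligned}$$

The last line uses $\frac47\le a\le\frac57$ and $c\,\varepsilon_k=a\alpha_k/L$. Adding $c$ times (2) cancels $D_k$:

$$\mathbb{E}_k\big[T^{k+1}\big]\le(1-\alpha_k\mu)\,r_k+\Big(1-\frac{\varepsilon_k}{2}\Big)cH_k+N_k$$

Since $\varepsilon_k/2\ge\alpha_kL$, both contraction factors are at most $1-\alpha_k\rho$. □

**Corollary 1.** *In the setting of Theorem 1, take $\varepsilon_k=\varepsilon$ and $\alpha_k=\alpha$ constant. Then for every $k\ge0$:*

$$\mathbb{E}\big[T^k\big]\le(1-\alpha\rho)^kT^0+(1+2n\varepsilon)\frac{2\alpha\sigma_*^2}{\rho}$$

*Proof.* We have $0<\alpha\rho\le\varepsilon/7<1$. Take full expectations in Theorem 1, iterate, and use $\sum_{j\ge0}(1-\alpha\rho)^j=1/(\alpha\rho)$. □
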